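# Averaging Confidence: No Proper Convex Combination of Two Distinct Continuous t-Norms Is Associative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alsina, Frank and Schweizer asked whether a proper convex combination of two distinct triangular norms can be a triangular norm. There are discontinuous examples. For continuous t-norms a negative answer has been conjectured, and proved under additional hypotheses such as smoothness or nilpotence. We prove it for all continuous t-norms. Following Richardson's account of learner's confidence, we measure confidence additively and describe a combination rule by the vector field of its smallest updates. No differentiability is assumed: we show that disagreement between the two t-norms forces this field to exist. The same method finds all solutions on an unbounded confidence scale, where there are exactly two families. This settles the corresponding question for every weighted power mean.

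## 1 Introduction

Can two ways of accumulating evidence be averaged? Suppose that two independent reports support a claim to degrees $x,y\in[0,1]$. One modeler gives them the joint degree $S_1(x,y)$, and another gives them $S_2(x,y)$. A natural compromise is

$$S=\alpha S_1+\beta S_2,\qquad \alpha,\beta>0,\quad \alpha+\beta=1. \tag{1}$$

The compromise inherits continuity, symmetry and monotonicity. The difficulty is associativity: the weight of three reports should not depend on which two we combine first.

**Example 1.** Let $S_1(x,y)=x+y-xy$, which is how degrees of support combine in Shafer's theory (1976), and let $S_2=\max$. Both are associative. Their average has $S(S(\frac12,\frac12),\frac34)=\frac{53}{64}$, but $S(\frac12,S(\frac12,\frac34))=\frac{55}{64}$. $\square$

A commutative, associative, nondecreasing operation on $[0,1]$ is a *t-conorm* if its neutral element is $0$, and a *t-norm* if it is $1$. The reflection $x\mapsto1-x$ exchanges the two classes and preserves convex combinations. Alsina, Frank and Schweizer (2003) asked whether averaging two distinct t-norms ever succeeds. Without continuity, it can.

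**Example 2.** For $0\le\lambda\le2$, let $T_\lambda(x,y)$ be $\lambda xy$ on $[0,\frac12]^2$ and $\min\{x,y\}$ elsewhere. These are left-continuous t-norms, and they depend affinely on $\lambda$. Examples of this kind are known; see Jenei (2006) for the left-continuous problem. $\square$

The conjecture is that averaging never succeeds for *continuous* t-norms. Tomás (1987) treated t-norms with sufficiently smooth additive generators. Ouyang and Fang (2008) obtained restrictions from the structure theory of continuous t-norms, and Mesiar and Mesiarová-Zemánková (2008) studied pairs with a common diagonal. Petrík and Sarkoci (2009) used web geometry to prove the conjecture for two nilpotent t-norms. For two strict t-norms, Petrík (2010) found necessary conditions involving derivatives. We know of no resolution of the general case, although we have not been able to survey the most recent literature. Our proof uses none of these partial results.

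Two further examples show what a proof must contend with.

**Example 3 (Rational rules).** Let $\mu\ge0$, and suppose that $v(x)=1+\lambda x+\mu x^2$ is positive on $[0,\infty)$. Define

$$R_{\lambda,\mu}(x,y)=\frac{x+y+\lambda xy}{1-\mu xy}$$

for finite $x,y\ge 0$ with $\mu xy<1$, and let it be $\infty$ otherwise. This classical addition law is associative on $[0,\infty]$ and affine in $\lambda$. So (1) has nontrivial analytic solutions near the neutral element, and no argument confined to small confidences can rule them out. In other coordinates, the case $\mu=0$ is the known closure of the Gumbel–Barnett copulas under geometric means, and of the Ali–Mikhail–Haq copulas under harmonic means (Nelsen, 2006). $\square$

**Example 4 (Changing speed).** Fix $m>0$, and let

$$G_m(s,t)=(s+t-m)_+-(s-m)_+-(t-m)_+.$$

For every $c\ge-1$, the operation $s+t+c\,G_m(s,t)$ is associative on $[0,\infty)$. It accumulates evidence at speed $1$ below $m$, and at speed $1+c$ above $m$. Averaging the operations for $c=\frac12$ and $c=-\frac12$ gives ordinary addition. So solutions of (1) need not be smooth. $\square$

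Our approach comes from Richardson (2025), who studies operations of this kind as ways to combine a learner's degrees of confidence. He measures confidence additively, represents a learner by its vector field at zero confidence, and combines observations by adding fields. Additive generators, and their recovery by differentiation, go back to Abel (1826). What Richardson's viewpoint suggests here is to regard the three operations in (1) as learners acting on one space, and to compare their fields on a single additive scale.

Richardson assumes differentiability. The generator of a continuous t-norm can be a singular function, so we must first construct the fields. We start from the fact that each monotone summand in (1) has increments bounded by those of the sum. Daróczy and Páles (2002) used the same fact in solving the Matkowski–Sutô problem for means. There the sum is $x+y$; here it is itself unknown.

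**Contributions.** Section 2 states the main theorem, which proves the conjecture, and introduces additive coordinates. Section 3 constructs a vector field that measures the disagreement between $S_1$ and $S_2$. It shows that a disagreement cannot end once it has begun, which is impossible on a bounded scale. Section 4 shows that Examples 3 and 4 account for all solutions on an unbounded scale. Proofs are in Appendix A.

## 2 A Formal Model of Combination and Compromise

### 2.1 Combination Rules

Let $\top$ be $1$ or $\infty$. A *rule* is a map $S:[0,\top]^2\to[0,\top]$ that satisfies three axioms.

- **[R1]** $S(x,0)=x$ and $S(x,y)=S(y,x)$.
- **[R2]** $S$ is continuous, and nondecreasing in each argument.
- **[R3]** $S(S(x,y),z)=S(x,S(y,z))$.

Every rule satisfies $S(x,y)\ge\max\{x,y\}$. The rules on $[0,1]$ are the continuous t-conorms. A convex combination of rules satisfies R1 and R2, so it is a rule exactly when it is associative.

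**Theorem 1.** *Let $S_1,S_2$ be rules on $[0,1]$, and let $0<\alpha<1$. If $\alpha S_1+(1-\alpha)S_2$ is associative, then $S_1=S_2$. Equivalently, no proper convex combination of two distinct continuous t-norms is a t-norm.*

### 2.2 Additive Coordinates

Call $e$ *idempotent* if $S(e,e)=e$. We use the standard structure theorem (Mostert and Shields, 1957; Ling, 1965; see Klement, Mesiar and Pap, 2000, Chapter 5).

**Fact 2.** *The idempotents of a rule $S$ form a closed set containing $0$ and $\top$. If $x\le e\le y$ with $e$ idempotent, then $S(x,y)=y$. For each component $(p,q)$ of the set of non-idempotents, there are $L\in(0,\infty]$ and an increasing homeomorphism $F:[0,L]\to[p,q]$ such that*

$$S(F(s),F(t))=F(\min\{s+t,L\}).$$

For the rest of Sections 2 and 3, let $S,S_1,S_2$ be rules on $[0,\top]$ that satisfy (1). Since $S_i(e,e)\ge e$, every idempotent of $S$ is idempotent for both $S_i$. So all three rules equal $\max$ outside the squares $(p,q)^2$ belonging to $S$. Each $S_i$ also restricts to an operation on $[p,q]$ with neutral element $p$.

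Fix one such square and its map $F$. Transport $S_i$ to the additive scale of $S$ by setting

$$f_i(s,t)=S_i(F(s),F(t)),\qquad s*_it=F^{-1}(f_i(s,t)).$$

We work on the triangle $\Delta=\{s,t\ge0:s+t<L\}$, where both $f_i$ are finite, and we write $u=s+t$ throughout.

**Disagreement.** Let $D=f_1-f_2$. It is continuous and symmetric, and it vanishes on the axes. Equation (1) becomes

$$f_1=F(u)+\beta D,\qquad f_2=F(u)-\alpha D. \tag{2}$$

The totals at which the rules disagree form the open set

$$U=\{u\in(0,L):D(s,u-s)\ne0\text{ for some }s\in[0,u]\}.$$

If $U$ is empty, then $f_1=f_2=F(u)$ on $\Delta$. By continuity and monotonicity, both then equal $q$ off $\Delta$, so $S_1=S_2$ on $[p,q]^2$.

## 3 The Vector Field of a Disagreement

### 3.1 Small Updates

The derivative of $F$ could vanish almost everywhere, in which case differentiating (2) would tell us nothing. This cannot happen where the rules disagree.

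**Proposition 3.** *The function $D$ is differentiable almost everywhere in $\Delta$. If $F$ has a finite derivative at $u\in(0,L)$, then $s\mapsto D(s,u-s)$ is Lipschitz on $[0,u]$. If also $u\in U$, then $F'(u)>0$.*

The quotient $(s*_i\delta-s)/\delta$ is the speed at which rule $i$ responds to a small confidence $\delta$. On its own scale, $S$ has speed $1$. Before we know whether the other two speeds converge, we can show that they average to $1$.

**Proposition 4.** *For almost every $s\in(0,L)$, as $\delta\downarrow0$,*

$$\alpha(s*_1\delta-s)+\beta(s*_2\delta-s)=\delta+o(\delta).$$

It therefore suffices to track their difference,

$$\theta_\delta(s)=\frac{s*_1\delta-s*_2\delta}{\delta}.$$

### 3.2 The Vector Field Representation

Suppose that $U$ is nonempty, and fix a component $J=(u_0,u_1)$ of it. By R1 and R3, a small piece of evidence can be attached to either argument:

$$f_i(s*_i\delta,\,t)=f_i(s,\,t*_i\delta). \tag{3}$$

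This forces the speeds to converge.

**Proposition 5.** *For almost every $s\in(0,u_1)$, the limit $\theta(s)=\lim_{\delta\downarrow0}\theta_\delta(s)$ exists and lies in $[-1/\beta,1/\alpha]$. For almost every $(s,t)$ with $u\in J$,*

$$\partial_sD-\partial_tD=F'(u)\,\big(\theta(t)-\theta(s)\big), \tag{4}$$

$$\partial_sD=F'(u)\,\theta(t)\qquad\text{if }\theta(s)\ne\theta(t). \tag{5}$$

Thus the two rules have vector fields $1+\beta\theta$ and $1-\alpha\theta$. Together with $F$, these fields determine the disagreement. Define the Lipschitz functions

$$\Theta(s)=\int_0^s\theta,\qquad B(s,t)=\Theta(s+t)-\Theta(s)-\Theta(t).$$

**Proposition 6.** *The function $F$ is continuously differentiable on $J$. Its derivative $g$ is positive and locally absolutely continuous there, and*

$$D(s,t)=g(u)\,B(s,t)\qquad\text{whenever }u\in J. \tag{6}$$

Substituting (6) into (5) gives, for almost every $(s,t)$ with $u\in J$ and $\theta(s)\ne\theta(t)$,

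$$\frac{g'(u)}{g(u)}B(s,t)+\theta(u)=\theta(s)+\theta(t). \tag{7}$$

### 3.3 Disagreement Persists

Equation (5) says nothing about two points at which the field has the same value. Call $a$ an *atom* if $E_a=\{s\in(0,u_1):\theta(s)=a\}$ has positive measure. There are at most countably many atoms. Let $P$ be the set of $t\in(0,u_1)$ at which $\theta(t)$ exists and is not an atom.

**Proposition 7.**

*(a) For almost every $t\in P$, we have $\theta(t)\ne0$ and*

$$D(s,t)=\theta(t)\big(F(u)-F(\max\{t,u_0\})\big)\qquad\text{whenever }u\in J.$$

*(b) If $P$ is null, then $g$ is constant on $J$, and $\theta$ is almost everywhere constant on $J$.*

Example 3 illustrates the first case and Example 4 the second. In neither case can the rules come back into agreement.

**Proposition 8.** *If $U$ is nonempty, then $q=\infty$ and $U=(u_0,L)$ for some $u_0$.*

Theorem 1 follows. On $[0,1]$, every square has $q<\infty$, so its set $U$ is empty.

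## 4 Unbounded Confidence and Other Means

On $[0,\infty]$, the rules can disagree only in the last square. We can list every way in which they do.

**Theorem 9.** *Let $S_1\ne S_2$ be rules on $[0,\infty]$. Then $\alpha S_1+\beta S_2$ is associative if and only if there is a common idempotent $p<\infty$ such that $S_1=S_2$ on $[0,p]^2$, and the shifted rules $\tilde S_i(x,y)=S_i(p+x,p+y)-p$ have one of the following forms.*

*(A) $\tilde S_i=R_{\lambda_i,\mu}$ as in Example 3, with a common $\mu$.*

*(B) For finite $s,t\ge0$,*

$$\tilde S_i(F(s),F(t))=F(s+t)+c_i\,G_m(s,t).$$

*Here $m>0$, the map $F$ is an increasing homeomorphism of $[0,\infty]$ with slope $1$ on $(m,\infty)$, and $c_1,c_2\ge-1$ satisfy $\alpha c_1+\beta c_2=0$.*

A decreasing homeomorphism $\varphi:[0,1]\to[0,\top]$ conjugates continuous t-norms to rules. It also turns the mean

$$M_\varphi(a,b)=\varphi^{-1}\big(\alpha\varphi(a)+\beta\varphi(b)\big)$$

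into a convex combination. Our two theorems therefore give the following.

**Corollary 10.** *Let $T_1\ne T_2$ be continuous t-norms. If $\varphi(0)<\infty$, then $M_\varphi(T_1,T_2)$ is not a t-norm. If $\varphi(0)=\infty$, it is a t-norm exactly when the conjugates of $T_1,T_2$ are as in Theorem 9.*

The weighted power mean with exponent $r$ has $\varphi(x)=1-x^r$ for $r>0$, $\varphi(x)=-\log x$ for $r=0$, and $\varphi(x)=x^r-1$ for $r<0$. So positive exponents never give a t-norm. For the others, including the geometric and harmonic means, Theorem 9 is the complete list.

## 5 Conclusion

Averaging two distinct continuous rules on a bounded scale always destroys associativity. On an unbounded scale, exactly two families survive. Both statements come from one vector field, whose existence follows from the disagreement it measures.

The argument uses the fact that there are two summands, because (3) then supplies just enough equations to determine both speeds. We do not know whether a proper convex combination of three or more distinct continuous t-norms can be associative. We have also not treated means whose generator is infinite at the neutral element.

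## A Proofs of Main Results

Besides Lebesgue's differentiation and density theorems, we use two classical results (see Saks, 1937).

- *Stepanov's theorem.* A continuous function $f$ on an open planar set is differentiable at almost every point $z$ at which $f(z')-f(z)=O(|z'-z|)$.
- *De la Vallée Poussin's theorem.* If $F$ is continuous and nondecreasing, the singular part of $dF$ is concentrated on the set where $F'=+\infty$.

**Proof of Proposition 3.** Let $C=\max\{1/\alpha,1/\beta\}$. Take two points of $\Delta$ with $s\le s'$ and $t\le t'$. The increments of $f_1$ and $f_2$ between them are nonnegative, and their weighted sum is the increment of $F$. Hence

$$|D(s',t')-D(s,t)|\le C\big(F(s'+t')-F(s+t)\big). \tag{8}$$

Suppose that $F'(u)$ is finite, and that $(s,t)$ is an interior point with sum $u$. Let $r$ be small and $|s'-s|,|t'-t|\le r$. Comparing both points with $(s-r,t-r)$ gives

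$$|D(s',t')-D(s,t)|\le2C\big(F(u+2r)-F(u-2r)\big)=O(r).$$

So $D$ is differentiable almost everywhere, by Stepanov's theorem.

For $0\le s<s+r\le u$, comparison with $(s,u-s-r)$ gives

$$|D(s+r,u-s-r)-D(s,u-s)|\le2C\big(F(u)-F(u-r)\big).$$

Split $[s,s+r]$ into $N$ equal parts, apply this bound to each part, and let $N\to\infty$. This shows that $s\mapsto D(s,u-s)$ is Lipschitz with constant $2CF'(u)$. It vanishes at $s=0$, so $F'(u)=0$ implies $u\notin U$. ∎

**Proof of Proposition 4.** Almost every $s\in U$ has $0<F'(s)<\infty$. At such a point, since $s*_i\delta\to s$,

$$\begin{aligned}F(s+\delta)-F(s)&=\alpha\big(F(s*_1\delta)-F(s)\big)+\beta\big(F(s*_2\delta)-F(s)\big)\\&=\big(F'(s)+o(1)\big)\big(\alpha(s*_1\delta-s)+\beta(s*_2\delta-s)\big).\end{aligned}$$

The left side is $(F'(s)+o(1))\delta$, which proves the claim there.

Almost every $s\notin U$ is a density point of the complement of $U$. At such a point we can choose $\delta'\le\delta\le\delta''$, both asymptotic to $\delta$, with $s+\delta'$ and $s+\delta''$ outside $U$. By (2) and monotonicity,

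$$s+\delta'=s*_i\delta'\le s*_i\delta\le s*_i\delta''=s+\delta''.$$

So $s*_i\delta-s=\delta+o(\delta)$ for both $i$. ∎

Call $s$ *regular* if the conclusion of Proposition 4 holds there. At a regular point,

$$\frac{s*_1\delta-s}{\delta}=1+\beta\theta_\delta(s)+o(1),\qquad\frac{s*_2\delta-s}{\delta}=1-\alpha\theta_\delta(s)+o(1). \tag{9}$$

Both left sides are nonnegative. So $\theta_\delta(s)$ is bounded as $\delta\downarrow0$, and its limit points lie in $[-1/\beta,1/\alpha]$.

**Proof of Proposition 5.** For almost every $(s,t)$ with $u\in J$, both coordinates are regular, $D$ is differentiable at $(s,t)$, and $0<F'(u)<\infty$. At such a point, put

$$A=\partial_sD/F'(u),\qquad A'=\partial_tD/F'(u).$$

Subtract $f_i(s,t)$ from both sides of (3), and divide by $F'(u)\delta$. By (2) and (9),

$$\begin{aligned}(1+\beta A)(1+\beta\theta_\delta(s))&=(1+\beta A')(1+\beta\theta_\delta(t))+o(1),\\(1-\alpha A)(1-\alpha\theta_\delta(s))&=(1-\alpha A')(1-\alpha\theta_\delta(t))+o(1).\end{aligned}$$

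Write $X=A+\theta_\delta(s)-A'-\theta_\delta(t)$ and $Y=A\theta_\delta(s)-A'\theta_\delta(t)$. The two equations say that $X+\beta Y\to0$ and $X-\alpha Y\to0$. Thus

$$\theta_\delta(t)-\theta_\delta(s)\to A-A',\qquad A\theta_\delta(s)-A'\theta_\delta(t)\to0. \tag{10}$$

If $A\ne A'$, solving this system gives

$$\theta_\delta(s)\to A',\qquad\theta_\delta(t)\to A. \tag{11}$$

Let $E\subseteq(0,u_1)$ be the Borel set on which $\theta_\delta$ converges. By (10), $\mathbf 1_E(s)=\mathbf 1_E(t)$ for almost every $(s,t)$ with $u\in J$. Every $s_0\in(0,u_1)$ is the first coordinate of a point in an open rectangle inside this strip. By Fubini's theorem, $\mathbf 1_E$ is almost everywhere constant near $s_0$. It is therefore almost everywhere constant on $(0,u_1)$.

For almost every $u\in J$, the function $s\mapsto D(s,u-s)$ is Lipschitz and nonconstant, with derivative $F'(u)(A-A')$ almost everywhere. So $A\ne A'$ on a set of positive planar measure. By (11), $E$ has positive measure, and hence full measure.

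Equation (4) is now the first limit in (10). If $\theta(s)\ne\theta(t)$, then $A\ne A'$, and (11) gives (5). ∎

**Proof of Proposition 6.** *The formula for $D$.* For almost every $u\in J$, the functions $D(s,u-s)$ and $F'(u)B(s,u-s)$ are Lipschitz in $s$ and vanish at $s=0$. By (4), they have the same derivative almost everywhere. So they are equal.

Fix any $u^*\in J$, and choose $s^*$ with $D(s^*,u^*-s^*)\ne0$. If $B(s^*,u^*-s^*)$ were zero, then, since $B$ is Lipschitz, we would have $F'(u)\ge c/|u-u^*|$ almost everywhere near $u^*$, for some $c>0$. This contradicts the local integrability of $F'$. So

$$g(u)=\frac{D(s^*,u-s^*)}{B(s^*,u-s^*)}$$

is continuous and nonzero near $u^*$, and equals $F'$ almost everywhere there.

These local definitions agree on overlaps. They give a positive continuous function $g$ on $J$, and (6) holds everywhere by continuity. By (8), we also have, locally in $J$,

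$$|g(u')-g(u)|\le C'\big(|F(u')-F(u)|+|u'-u|\big). \tag{12}$$

*The values of $B$.* For $u\in J$, let $N_u$ be the set of $s\in(0,u)$ such that $s$ and $u-s$ are regular, and $\theta(s)$ and $\theta(u-s)$ exist and differ. By (6), the Lipschitz function $s\mapsto B(s,u-s)$ is nonconstant. Its derivative vanishes almost everywhere outside $N_u$. A Lipschitz function maps any set on which its derivative vanishes almost everywhere to a null set. This proves the following.

> (†) For every $u\in J$, the set $N_u$ has positive measure, and $B(s,u-s)$ takes uncountably many values on each subset of full measure in $N_u$.

*Absolute continuity.* Fix any $u\in J$. Take $s\in N_u$, and put $t=u-s$ and $b=B(s,t)$. By symmetry, assume $\theta(s)>\theta(t)$. Set

$$r=s*_1\delta-s,\qquad r'=t*_1\delta-t.$$

By (9), $r/\delta$ has a positive limit, and $r'/r$ has a limit in $[0,1)$. As $\delta\downarrow0$, the continuous function $r$ passes through every small positive value.

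Let $H_b=F+\beta b\,g$. Equation (3) says that $f_1(s+r,t)=f_1(s,t+r')$. By (2), (6) and the Lipschitz property of $B$,

$$H_b(u+r)-H_b(u+r')=O(r).$$

So there are $M<\infty$ and $\eta<1$ such that every small $r>0$ has some $r'\in[0,\eta r]$ with $|H_b(u+r)-H_b(u+r')|\le Mr$. Iterating, and using the continuity of $H_b$, gives

$$|H_b(u+r)-H_b(u)|\le\frac{Mr}{1-\eta}.$$

By (†), such a bound holds for two different values of $b$. The function $F$ is a linear combination of the two corresponding functions $H_b$. Hence $F(u+r)-F(u)=O(r)$ as $r\downarrow0$.

This holds at every $u\in J$. By de la Vallée Poussin's theorem, $F$ is locally absolutely continuous on $J$. Since $F'=g$ almost everywhere and $g$ is continuous, $F$ is $C^1$ there. Finally, (12) makes $g$ locally absolutely continuous. ∎

**Proof of Proposition 7.** (a) The set of $t\in P$ with $\theta(t)=0$ is empty if $0$ is an atom, and null otherwise.

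For $t\in P$, we have $\theta(s)\ne\theta(t)$ for almost every $s$. So for almost every $t\in P$, equation (5) gives $\partial_sD=\theta(t)F'(s+t)$ for almost every $s$ with $s+t\in J$. By Proposition 6, we may integrate in $s$. The constant of integration is fixed by continuity, because $D(s,t)=0$ at $s=\max\{0,u_0-t\}$.

(b) Suppose that $P$ is null. For almost every $u\in J$, equation (7) holds for almost every $s\in N_u$, and its right side lies in the countable set of sums of two atoms. By (†), this forces $g'(u)=0$. So $g$ is constant, and (7) becomes

$$\theta(s+t)=\theta(s)+\theta(t) \tag{13}$$

for almost every $(s,t)$ with $u\in J$ and $\theta(s)\ne\theta(t)$.

Fix any $u\in J$. Since $N_u$ has positive measure, there are atoms $a\ne b$ for which the convolution $\mathbf 1_{E_a}*\mathbf 1_{E_b}$ is positive at $u$. It is continuous, so it is positive near $u$. By (13) and Fubini's theorem, $\theta=a+b$ almost everywhere near $u$. Since $J$ is connected, $\theta$ is almost everywhere constant on $J$. ∎

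**Proof of Proposition 8.** Let $J=(u_0,u_1)$ be a component of $U$. Suppose, for a contradiction, that $u_1<L$ or $q<\infty$. Then

$$\max_{0\le s\le u}|D(s,u-s)|\to0\qquad\text{as }u\uparrow u_1. \tag{14}$$

If $u_1<L$, this follows from continuity and $u_1\notin U$. If $u_1=L$ and $q<\infty$, it follows from

$$\alpha(q-f_1)+\beta(q-f_2)=q-F(u)\to0,$$

because both terms on the left are nonnegative.

If $P$ had positive measure, Proposition 7(a) would contradict (14). So $P$ is null. By Proposition 7(b), $g$ is a positive constant, and $\theta$ is almost everywhere constant on $J$. Moreover $u_1<\infty$, since either $u_1<L$ or $F$ is bounded.

Now $D=gB$ tends to zero at both ends of $J$. Hence $B(s,u_j-s)=0$ for $0\le s\le u_j$ and $j=0,1$. Differentiating gives

$$\theta(s)=\theta(u_j-s)\qquad\text{for almost every }s\in(0,u_j).$$

Composing the two reflections, we get

$$\theta(s+u_1-u_0)=\theta(u_0-s)=\theta(s)\qquad\text{for almost every }s\in(0,u_0).$$

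So $\theta$ has period $u_1-u_0$ on $(0,u_1)$, and it is constant on the full period $J$. It is therefore constant almost everywhere on $(0,u_1)$. Then $B=0$, and (6) contradicts $J\subseteq U$.

We conclude that $q=\infty$ and that every component of $U$ ends at $L$. ∎

This completes the proof of Theorem 1.

### A.1 The Classification Theorem

**Proof of Theorem 9.** *Sufficiency.* All three operations agree on $[0,p]^2$, and equal $\max$ when $p$ separates the arguments. They are thus ordinal sums, and it suffices to check the shifted operations.

For (A), write $R=R_{\lambda,\mu}$. Where $\mu xy<1$, direct computation gives

$$R(x,y)-y=\frac{x\,v(y)}{1-\mu xy},\qquad v(x)\,\partial_xR=\frac{v(x)v(y)}{(1-\mu xy)^2}=v(R). \tag{15}$$

Let $F$ solve $F'=v(F)$ with $F(0)=0$, on its maximal interval $[0,L)$. By (15) and uniqueness for ordinary differential equations, $R(F(s),F(t))=F(\min\{s+t,L\})$. So $R$ is a rule. Averaging two such rules averages $\lambda$, and keeps $v$ positive.

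For (B), let $c>-1$ and $k(r)=r+c(r-m)_+$. Checking the cases in which zero, one or both of $s,t$ exceed $m$ gives

$$k\big(k^{-1}(s)+k^{-1}(t)\big)=s+t+c\,G_m(s,t).$$

So the right side is a rule. The case $c=-1$ follows by uniform convergence. When $G_m\ne0$, both $s+t$ and $s+t+cG_m$ are at least $m$. Hence $F(s+t+cG_m)=F(s+t)+cG_m$, and conjugation by $F$ gives the operations in (B). Their average is the member with $c=0$.

*Necessity.* By Proposition 8, the rules agree outside a single square $(p,\infty)^2$, for which $U=J=(u_0,L)$. Shift so that $p=0$. For $s<u_0$ and small $\delta$ we have $s+\delta\notin U$, so $\theta=0$ on $(0,u_0)$.

**The case where $P$ is null.** By Proposition 7(b), $F$ is affine on $(u_0,L)$. It is unbounded, so $L=\infty$. Rescale the additive coordinate so that $g=1$.

The field $\theta$ is almost everywhere equal to a constant $\theta_*$ on $(u_0,\infty)$. Since $B\ne0$, we have $u_0>0$. Then $D=\theta_*G_{u_0}$. By (2), this is form (B), with $m=u_0$, $c_1=\beta\theta_*\ge-1$ and $c_2=-\alpha\theta_*\ge-1$.

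**The case where $P$ has positive measure.** By (6) and Proposition 7(a), there is a set $P_0\subseteq(u_0,L)$, of full measure in $P$, such that

$$\Theta(u-t)=\Theta(u)-\Theta(t)-\theta(t)\frac{F(u)-F(t)}{g(u)}\qquad(t\in P_0,\ t<u<L). \tag{16}$$

*Step 1: the field is analytic.* We use the standard argument for equations of Levi-Civita type. Let $t_0\in(0,L)$ be an accumulation point of $P_0$, and let $\varepsilon>0$ be small. On $(t_0+\varepsilon,L)$, the translates $\Theta(\cdot-t)$ with $t\in P_0$ near $t_0$ lie in

$$V=\operatorname{span}\{1,\ \Theta,\ F/g,\ 1/g\}.$$

This space is finite-dimensional, and so is closed in the space of distributions. Limits of divided differences in $t$ show that every distributional derivative of $\Theta(\cdot-t_0)$ lies in $V$. Any five of them are linearly dependent. So $\Theta$ satisfies a nontrivial linear differential equation with constant coefficients on $(\varepsilon,L-t_0)$, and agrees there with an entire function.

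Let $\tau=\operatorname{ess\,inf}P$. Letting $\varepsilon\downarrow0$ and $t_0\to\tau$ shows that $\Theta$ agrees with one entire function on $[0,L-\tau)$. On that interval we take the version $\theta=\Theta'$, discarding a null subset of $P_0$ if necessary. Choose $t\in P_0$ with $\Theta'(t)=\theta(t)$. Dividing (16) by $u-t$ and letting $u\downarrow t$ gives $\theta(0)=0$.

Suppose that $\theta$ vanished on all of $(0,L-\tau)$. Then $L<\infty$, because $P$ is not null. For almost every $t\in P$, equation (7) would read

$$\frac{g'(u)}{g(u)}\big(\Theta(u)-\Theta(t)\big)+\theta(u)=\theta(t)\qquad\text{for almost every }u\in(t,L).$$

Subtract the equations for two such $t$ with different values of $\theta(t)$. This shows that $g'/g$ is constant near $L$. Then $g$ is bounded near $L$, contradicting $F(L)=\infty$.

So $\theta$ is analytic and nonconstant on $(0,L-\tau)$, and almost every point of this interval lies in $P$. It follows that $\tau=u_0=0$, and that $P$ has full measure in $(0,L)$. By continuity, (16) holds for all $0<t<u<L$.

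*Step 2: the vector field of $S$ is quadratic.* Rearrange (16), divide by $t$, and let $t\downarrow0$. This gives

$$\theta(u)=\kappa\,\frac{F(u)}{g(u)},\qquad\kappa=\theta'(0).$$

Here $\kappa\ne0$, since $\theta$ is not identically zero. So $\theta$ has no zeros in $(0,L)$, and $F$ is analytic there, because it solves $F'=\kappa F/\theta$.

Put $x=F(s)$, $y=F(t)$ and $\rho(x)=g(s)/x=\kappa/\theta(s)$. The function $\rho$ is positive and analytic on $(0,\infty)$, and tends to infinity at $0$. On the region $\Omega=\{x,y>0:S(x,y)<\infty\}$, equations (6) and (16) and the symmetry of $D$ give

$$S_1-S_2=\kappa\,\frac{S-y}{\rho(y)}=\kappa\,\frac{S-x}{\rho(x)}.$$

For $x\ne y$, let $\sigma=(\rho(x)-\rho(y))/(x-y)$. The last equality implies that $\sigma<0$ and

$$S-y=-\frac{\rho(y)}{\sigma},\qquad S-x=-\frac{\rho(x)}{\sigma},\qquad S_1-S_2=-\frac{\kappa}{\sigma}. \tag{17}$$

Differentiating $(S-y)\rho(x)=(S-x)\rho(y)$ and using (17) gives

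$$\begin{aligned}(\rho(x)-\rho(y))\,\partial_xS&=\rho(y)\big(\rho'(x)/\sigma-1\big),\\(\rho(x)-\rho(y))\,\partial_yS&=\rho(x)\big(1-\rho'(y)/\sigma\big).\end{aligned}$$

Since $S(F(s),F(t))$ depends only on $s+t$, we also have $x\rho(x)\,\partial_xS=y\rho(y)\,\partial_yS$. Therefore

$$x\rho'(x)+y\rho'(y)=(x+y)\frac{\rho(x)-\rho(y)}{x-y}.$$

This equation is linear in $\rho$, and affine functions satisfy it. Fix $y$, and subtract from $\rho$ its tangent line at $y$. For small $x$, the remainder $\tilde\rho$ satisfies $x\tilde\rho'=(x+y)\tilde\rho/(x-y)$. It is therefore a multiple of $(x-y)^2/x$. By analyticity, and since $\rho\to\infty$ at $0$,

$$\rho(x)=a\,\frac{1+\lambda x+\mu x^2}{x}\qquad(x>0)$$

for some $a>0$. The numerator is positive on $[0,\infty)$, so $\mu\ge0$.

*Step 3: the rules.* We now have $\sigma=-a(1-\mu xy)/(xy)$. By (17) and continuity, on $\Omega$ we have $\mu xy<1$ and $S=R_{\lambda,\mu}$. There, $S_1$ and $S_2$ are given by the same formula with

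$$\lambda_1=\lambda+\beta\kappa/a,\qquad\lambda_2=\lambda-\alpha\kappa/a.$$

For fixed $y$, the continuous function $S(\cdot,y)$ can first become infinite only where its formula does. So $\Omega$ is exactly the set of finite $x,y>0$ with $\mu xy<1$.

It remains to show that $v_i(y)=1+\lambda_iy+\mu y^2$ is positive on $[0,\infty)$. The first identity in (15) and $S_i(x,y)\ge y$ give $v_i\ge0$. A zero $e>0$ would be a double zero, so that $\mu=e^{-2}$. Then $S_i(x,e)=e$ for all $x<e$, and $e$ would be idempotent by continuity. Fact 2 would give $S_i(x,y)=y$ for $x<e<y$, forcing $v_i$ to vanish on $(e,\infty)$. This is impossible.

So $v_i>0$. By continuity and monotonicity, $S_i=\infty$ wherever $\mu xy\ge1$. Thus $S_i=R_{\lambda_i,\mu}$, which is form (A). ∎
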